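\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Geom}{\operatorname{Geom}}
\newcommand{\hV}{\widehat V}
\newcommand{\hF}{\widehat F}
\newcommand{\hel}{d_{\mathrm H}}
\newcommand{\eps}{\epsilon}

\title{Nonpreemptive Scheduling While Learning on Multiple Servers:\\ The Exact Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax queue-length regret of nonpreemptive contextual queueing bandits with a known horizon $T$. Jobs carry $d$-dimensional contexts with an unknown distribution, their departure probabilities follow unknown logistic models, and a started job cannot be interrupted or moved. For one server, Choi, Bae, and Lee proved a regret bound of $\widetilde O(\sqrt{d/T})$, showed that it is tight up to logarithms when $T\ge d^2$, and left the multi-server problem open. We show that for any fixed number of heterogeneous servers, any load bound below one, and all $d\ge2$ and $T\ge4$, the minimax regret is
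\[
\Theta\bigl(\min\{\sqrt{d/T},\,T^{-1/4}\}\bigr),
\]
with no logarithmic factor. The main step is a perturbation bound whose leading constant does not depend on the horizon. It rests on the fact that early arrivals have little influence on the terminal cost of any nearly optimal policy. A multilevel planner also lowers the planning cost from $T^{O(\log^2T)}$ to $T^{O(\log\log\log T)}$.
\end{abstract}

\section{Introduction}

A scheduler often has to learn how fast its servers handle different jobs while those jobs are queueing. Queueing bandits measure the price of this learning by the excess queue length over a scheduler that knows the model \citep{krishnasamy}. In the contextual version of \citet{baekang}, each job has a feature vector that determines its departure probabilities through a logistic model. When service can be preempted, the optimal policy is greedy, and regret $\widetilde O(T^{-1/2})$ is attainable with or without knowledge of the horizon \citep{baeleea,baeleeb}.

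\citet{choi} introduced the nonpreemptive problem, in which the optimal policy may idle or start a slower job, depending on the time left. Their single-server Learn--Clear--Plan (LCP) algorithm solves an estimated Bellman recursion over the last $O(\log^2T)$ rounds. Their main theorem gives regret $O((\sqrt d\log^{4.5}T+\log^{8.5}T)/\sqrt T)$, and they prove a lower bound of $\Omega(\min\{d^{-1/2},\sqrt{d/T}\})$ for a sufficiently small arrival rate. To our knowledge these are the best existing bounds. They differ by a power of $T$ in high dimension, and by logarithms otherwise. The extension to several servers is posed there as an open problem. We close both gaps and give this extension; see Table~\ref{tab:results}. Throughout,
\[
r_{d,T}:=\min\{\sqrt{d/T},\,T^{-1/4}\}.
\]

\begin{table}[ht]
\centering\small
\caption{Known-horizon results against the optimal policy that may idle. Model constants, including the number of servers, are suppressed. Logarithms are not.}
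\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
&\textbf{\citet{choi}}&\textbf{This paper}&\textbf{Note}\\\hline
Servers&one&any fixed number&Section~\ref{sec:setting}\\\hline
Upper bound&$O\bigl((\sqrt d\log^{4.5}T+\log^{8.5}T)/\sqrt T\bigr)$&$O(r_{d,T})$&Theorem~\ref{thm:upper}\\\hline
Lower bound&$\Omega(\min\{d^{-1/2},\sqrt{d/T}\})$, light load&$\Omega(r_{d,T})$, any load&Theorem~\ref{thm:lower}\\\hline
Planning cost&$T^{O(\log^2T)}$&$T^{O(\log\log\log T)}$&Theorem~\ref{thm:upper}\\\hline
\end{tabular}
\end{table}

\paragraph{Upper bound: the Learn--Route--Plan algorithm.}
Our algorithm keeps the three-phase design of LCP. It learns a routing rule that stabilizes the servers, and it plans with a separate empirical distribution for each remaining round. Its regret is $O(r_{d,T})$. Already for one server, this removes all logarithms and gives a guarantee that holds however large $d$ is. The comparison lemma behind LCP multiplies the estimation errors by $H^2$ and $H^4$, where $H$ is the length of the planning window. Lemma~\ref{lem:transfer} replaces both factors by a constant, up to a second-order term.

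\paragraph{Lower bound: every load and every number of servers.}
For the particular constants of \citet{choi}, a single-server bound of $\Omega(r_{d,T})$ follows by running their construction in at most about $\sqrt T$ coordinates. Their treatment of idling needs a queue that is almost always empty. We replace it by a coupling argument, which gives $\Omega(r_{d,T})$ for every nondegenerate choice of the model constants and any number of servers.

\section{Problem Setting}\label{sec:setting}

There is one queue and there are $K$ servers, partitioned into known groups $\mathcal K_1,\dots,\mathcal K_M$. At most one server in each group can be busy. Thus $M=K$ describes parallel servers, $M=1$ describes the selection of one job--server pair at a time, and $K=1$ is the model of \citet{choi}. Let $Q_t$ be the number of unfinished jobs at the start of round $t$, with $Q_1=0$.

In each round the scheduler may first start waiting jobs on servers in free groups. It may also leave groups idle. A started job stays on its server until it departs. A job with context $x\in\R^d$ on server $k$ departs in the current round with probability $p_k(x)=\mu(x^\top\theta_k^*)$, where $\mu(z)=(1+e^{-z})^{-1}$. After service, a job arrives if $A_t=1$, and its context $X_t$ is observed. The variables $A_t\sim\operatorname{Bern}(\lambda)$ and $X_t\sim\mathcal D$ are all independent. We write $p=(p_1,\dots,p_K)$.

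Equivalently, the job of round $t$ carries hidden service times $G_{t,k}\sim\Geom(p_k(X_t))$, independent given $X_t$, and needs $G_{t,k}$ rounds if it is placed on server $k$. We call $\xi_t=(A_t,X_t,(G_{t,k})_k)$ the \emph{input} of round $t$. The inputs are i.i.d. Together with the policy's random seed, they determine the trajectory.

Let $J_h(\pi)=\E_\pi Q_{h+1}$, and let $V_h$ be its minimum over all nonanticipating policies that know the model, with $V_0=0$. The regret is $R_T(\pi)=J_T(\pi)-V_T$. A \emph{routing rule} $\alpha$ maps each context to a distribution on servers, and its \emph{load} is
\[
\rho(\alpha)=\max_{j\le M}\ \lambda\,\E\sum_{k\in\mathcal K_j}\frac{\alpha_k(X)}{p_k(X)}.
\]

\begin{assumption}\label{ass:model}
The learner is given $T$, $S>0$, $\lambda,\bar\rho\in(0,1)$, and $I=[p_-,p_+]\subset(0,1)$. The unknown instance $(\mathcal D,\theta_1^*,\dots,\theta_K^*)$ satisfies $\|\theta_k^*\|_2\le S$ and, almost surely, $\|X\|_2\le1$ and $p(X)\in I^K$. Some routing rule, also unknown, has load at most $\bar\rho$.
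\end{assumption}

For $K=1$ the load condition is $\lambda\E[1/p(X)]\le\bar\rho<1$, as in \citet{choi}. In that case $\bar\rho$ need not be known; see the comment after Theorem~\ref{thm:upper}. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $(K,\lambda,S,p_-,p_+,\bar\rho)$, and never on $d$, $T$, or the instance.

\section{Main Difficulties and New Techniques}

\subsection{Difficulties of the multi-server setting}

With several servers, the work that a job brings depends on where it is sent. Two policies therefore need not empty at the same times. A job is also described by $K$ departure probabilities, and their distribution cannot in general be estimated at rate $n^{-1/2}$ in Wasserstein distance. Finally, a bound without logarithms requires the errors of the $H$ planning rounds to have a summable effect. This is hard to obtain from the dynamics of the optimal policy, which may hold jobs back and has no simple description.

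\subsection{A New Technique: A Floor on the Conditional Cost}

We need a workload analysis only for \emph{routing policies}. Such a policy assigns each arriving job to a server drawn from $\alpha(X_t)$, and each group serves its jobs first-come, first-served (FCFS) without idling. Let $W_{t,j}$ be the total remaining service time assigned to group $j$, and let $W_t=(W_{t,j})_{j\le M}$. Put $\rho_1=(1+\bar\rho)/2$.

\begin{lemma}[Workload]\label{lem:workload}
There are constants $\gamma>0$ and $\beta,\psi\in(0,1)$, with $(1-p_-)e^\gamma<1$, for which the following holds. Let $\Psi(w)=\sum_je^{\gamma w_j}$. Run a routing policy of load at most $\rho_1$ from $W_t=w$, and let $\tau_0=\inf\{u\ge0:W_{t+u}=0\}$. For all $u\ge0$,
\[
\E\Psi(W_{t+u})\le\beta^u\Psi(w)+C,\qquad
\E\bigl[Q_{t+u}\ind{\tau_0>u}\bigr]\le C\Psi(w)\psi^u.
\]
If $w=0$, then also $\P(Q_{t+u}=0)\ge c$.
\end{lemma}

All other policies are handled by the next lemma.

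\begin{lemma}[Floor]\label{lem:floor}
Let $0\le m\le h$. Take any policy, and fix its seed and the inputs $\xi_1,\dots,\xi_{h-m}$ at arbitrary values. The expectation of $Q_{h+1}$ over the remaining inputs is at least $V_m$. Moreover,
\[
V_m\le V_h\le V_m+C\psi^m.
\]
\end{lemma}

To see how we use it, let $g_t(\xi)$ be the expected terminal cost of $\pi$ when $\xi_t$ is set to $\xi$, and let $m=h-t$. The function $g_t-V_m$ is nonnegative, and its mean is at most $J_h(\pi)-V_h+C\psi^m$. If $\pi$ is nearly optimal and $m$ is large, then $g_t$ is close to a constant. Changing the law of $\xi_t$ then has little effect, whatever $\pi$ does. Both lemmas are proved in Appendix~\ref{app:workload}.

\section{Known Horizon: Matching Upper and Lower Bounds}

\subsection{Estimating Departure Probabilities and a Routing Rule}\label{sec:estimation}

Assign the first $Kn$ jobs to the servers cyclically. Server $k$ then provides $n$ i.i.d.\ pairs $(X,Y)$, where $Y$ is the outcome of the job's first service attempt. Let $\widehat\theta_k$ minimize the sum of the losses $\ell_\theta(x,y)=\log(1+e^{x^\top\theta})-yx^\top\theta$ on these pairs over $\|\theta\|_2\le S$. Let $q_k(x)$ be the projection of $\mu(x^\top\widehat\theta_k)$ onto $I$. We call $q(x)\in I^K$ the \emph{label} of the job, and set
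\[
F=\operatorname{Law}(q(X)),\qquad\eps^2=\E_{X\sim\mathcal D}\|q(X)-p(X)\|_2^2.
\]

\begin{lemma}[Prediction error]\label{lem:prediction}
We have $\E\eps^2\le C\min\{d/n,n^{-1/2}\}$. For every $u>0$,
\[
\P\bigl(\eps^2>K(S/\sqrt n+u)\bigr)\le Ke^{-nu^2/(2S^2)}.
\]
\end{lemma}

Given $q$, the labels of the next $n$ jobs are an i.i.d.\ sample from $F$, which we call the \emph{label sample}. Partition $I^K$ into a constant number of cubes $B$ of side at most $w_*=p_-^2(1-\bar\rho)/12$. Let $z^B$ be the center of $B$, and let $\widehat\nu_B$ be the frequency of $B$ in the label sample. The learned routing rule $\widehat\alpha$ depends only on the cube containing $q(x)$, and solves the linear program
\begin{equation}\label{eq:lp}
\min_{\alpha}\ \max_{j\le M}\ \lambda\sum_B\widehat\nu_B\sum_{k\in\mathcal K_j}\frac{\alpha_{B,k}}{z_k^B}
\qquad\text{subject to }\alpha_{B,k}\ge0,\ \ \sum_k\alpha_{B,k}=1.
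\end{equation}

\subsection{Bellman Policy with Separate Samples}\label{sec:bellman}

Fix a window length $H\ge2$ with $n\ge2H^2$. Take disjoint blocks of the label sample, of sizes $n_m=\lfloor n/(2(m+1)^2)\rfloor$ for $0\le m<H$. Let $\hF_m$ be the empirical distribution of block $m$. It models the arrival after which $m$ rounds remain, so the arrivals closest to the horizon receive the most data.

A \emph{state} $s$ lists the labels of the jobs present and records which job is on which server. Write $|s|$ for the number of jobs, and $s+z$ for the state with one more waiting job of label $z$. For an action $a$, let $\mathcal T_av(s)$ be the expectation of $v$ at the state after service, when a job of label $z$ on server $k$ departs with probability $z_k$. With $\mathcal Bv(s)=\min_a\mathcal T_av(s)$, define
\begin{equation}\label{eq:bellman}
\hV_0(s)=|s|,\quad
U_m(s)=(1-\lambda)\hV_m(s)+\lambda\int\hV_m(s+z)\,\hF_m(dz),\quad
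\hV_{m+1}=\mathcal BU_m.
\end{equation}
With $m+1$ rounds left, the \emph{slack} of action $a$ is $\mathcal T_aU_m(s)-\hV_{m+1}(s)\ge0$.

Let $f_{m,s}(z)=\hV_m(s+z)-\hV_m(s)$ be the marginal cost of a job. A scheduler can simulate absent jobs by idling, and it can ignore an extra waiting job at a cost of one. Hence
\begin{equation}\label{eq:marginal}
\hV_m(s)\ge\hV_m(\varnothing),\qquad0\le f_{m,s}\le1.
\end{equation}
We test $\hF_m$ only against these functions. Writing $Ff=\int f\,dF$, let
\begin{equation}\label{eq:eta}
\eta_m=\sup_{|s|<H}\frac{|(\hF_m-F)f_{m,s}|}{(|s|+1)^{3/4}\,(Ff_{m,s}+n^{-1/2})^{1/4}},
\qquad\eta=\max_{m<H}\frac{\eta_m}{(m+1)^5}.
\end{equation}

\begin{lemma}[Distribution error]\label{lem:distribution}
We have $\E\eta\le Cn^{-1/2}$ and $\E\eta^2\le Cn^{-3/4}$.
\end{lemma}

\subsection{The Learn--Route--Plan Algorithm}

Let $\Gamma=\E e^{\gamma\bar G}$ for $\bar G\sim\Geom(p_-)$, and fix $c_0\in(0,1/4]$ with $\Gamma^{c_0}\beta^{1/2}\le1$. Set
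\[
T_0=\lfloor c_0T\rfloor,\qquad
n=\Bigl\lfloor\frac{T_0}{2(K+1)(1/\lambda+1/p_-)}\Bigr\rfloor,\qquad
H=\Bigl\lceil\frac{\log T}{\log(1/\psi)}\Bigr\rceil.
\]
The conditions $2\le H\le T/4$ and $n\ge2H^2$ hold once $T$ exceeds a constant. For smaller $T$, any policy may be used.

\begin{algorithm}[ht]
\caption{Learn--Route--Plan (LRP)}\label{alg:lrp}
\begin{algorithmic}[1]
\State \textbf{Learn.} In rounds $1,\dots,T_0$, assign arriving jobs to the servers cyclically. Each group serves its jobs FCFS without idling.
\State If the first $(K+1)n$ jobs have not all departed by round $T_0$, continue in this way to the end. Otherwise compute $q$, $\widehat\alpha$, and $\hF_0,\dots,\hF_{H-1}$.
\State \textbf{Route.} Keep the existing assignments and route new jobs by $\widehat\alpha$. Continue until the first round $\tau>T-H$ with $Q_\tau=0$.
\State \textbf{Plan.} In rounds $\tau,\dots,T$, label the jobs by $q$ and take an action of expected slack at most $1/(HT)$, computed as in Lemma~\ref{lem:planner}.
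\end{algorithmic}
\end{algorithm}

Cyclic assignment may overload a group. The constant $c_0$ is small enough for the Route phase to remove the resulting backlog.

\subsection{Upper Bound of Regret}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:model}, for all $d\ge1$ and $T\ge1$,
\[
R_T(\pi^{\mathrm{LRP}})\le C\min\{\sqrt{d/T},\,T^{-1/4}\}.
\]
Apart from evaluating at most $H$ labels, the Plan phase uses $\exp(O(\log T\,\log\log\log T))$ arithmetic operations and random draws as $T\to\infty$.
\end{theorem}

For $K=1$ the same regret bound holds with $c_0=1/4$ and $H=\lceil\log T\,\log\log\log T\rceil$. This version does not use $\bar\rho$, and its planning cost is $T^{O((\log\log\log T)^2)}$.

\paragraph{Sketch of Proof.}
Except with exponentially small probability, $\widehat\alpha$ has load at most $\rho_1$. By Lemma~\ref{lem:workload}, failing to reach the Plan phase then costs $O(1/T)$. Put $\delta=\eps+\eta+n^{-1/2}$. A crude comparison shows that the planning policy is within $O(H^7\delta)$ of optimal. This lets us apply the floor argument both to that policy and to the optimal one. To first order, the model error in the arrival with $m$ rounds remaining then costs $\delta$ times a factor that decays geometrically in $m$. The total loss is $C\delta+H^{O(1)}\delta^2$, and its expectation is $O(r_{d,T})$. Appendix~\ref{app:upper} gives the full proof.

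\subsection{Lower Bound of Regret}

Call the model constants \emph{nondegenerate} if there is a $z_0$ with
\begin{equation}\label{eq:nondeg}
|z_0|<S,\qquad p_-<\mu(z_0)<p_+,\qquad\lambda<\bar\rho M\mu(z_0).
\end{equation}
This excludes only boundary cases. Indeed, if any instance satisfies Assumption~\ref{ass:model}, then the essential supremum of $\max_kX^\top\theta_k^*$ satisfies the non-strict form of \eqref{eq:nondeg}.

\begin{theorem}\label{thm:lower}
Fix any servers and groups and any nondegenerate model constants. For all $d\ge2$, all $T\ge4$, and every randomized learning policy $\pi$, some instance satisfying Assumption~\ref{ass:model} has
\[
R_T(\pi)\ge c\min\{\sqrt{d/T},\,T^{-1/4}\}.
\]
This remains true when $\mathcal D$ is revealed to the learner.
\end{theorem}

In the hard instances all departure probabilities are close to $\mu(z_0)$. Every policy's queue then dominates a reference queue with identical jobs, and a policy with small regret must usually end at the same length as that queue. This forces it, with constant probability, into a last-round decision that depends on a sign it has not learned. The proof is in Appendix~\ref{app:lower}.

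\section{Conclusion and Future Work}

The known-horizon minimax regret is $\Theta(\min\{\sqrt{d/T},T^{-1/4}\})$ for any fixed number of nonpreemptive servers. Several questions remain. Our constants are large, and we have not determined the right dependence on $K$ or $1-\bar\rho$. The planning cost is still slightly above polynomial. The floor lemma uses idling, so we do not treat the work-conserving benchmark.

\appendix

\section{Appendix Overview}

Appendix~\ref{app:related} describes related work and the origin of our tools. Appendix~\ref{app:workload} proves Lemmas~\ref{lem:workload} and~\ref{lem:floor}, and Appendix~\ref{app:estimation} proves Lemmas~\ref{lem:prediction} and~\ref{lem:distribution}. Appendices~\ref{app:upper} and~\ref{app:lower} prove the two theorems.

\section{Additional Related Work}\label{app:related}

\paragraph{Contextual queueing bandits.}
From \citet{choi} we take the single-server model, the logistic estimator, and the idea of emptying the queue before a short planning window. Simulating absent jobs by idling and the baseline--candidate design of the hard instances also come from that paper. The later work of \citet{baeleeb} treats several servers under an average load condition, which is our condition for $M=1$. It concerns preemptive service with a greedy benchmark, and its upper bound is $\widetilde O(d/\sqrt T)$. Program~\eqref{eq:lp} is an empirical form of the static planning problem for parallel servers \citep{harrison}.

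\paragraph{Estimation and perturbation.}
The two rates in Lemma~\ref{lem:prediction} are known. Our proof follows the stability method of \citet{koren} and \citet{gonen}, and the Rademacher method of \citet{bartlett}. Identity~\eqref{eq:telescope} is a performance-difference identity in the sense of \citet{kakade}. What we add is the use of the floor to make its error terms summable.

\paragraph{Multilevel planning.}
Our planner is a recursive multilevel Monte Carlo method \citep{giles}. Such methods were developed for nested expectations and Bellman equations by \citet{beck20}, \citet{beck23}, \citet{syed}, and \citet{sun}. Here both the depth and the number of actions grow with $H$. We share samples among all arrangements of the same jobs and control moments of order $\log H$. Each round of lookahead then multiplies the cost by only $O(\log H)$.

\section{Workload Properties and the Floor}\label{app:workload}

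\subsection{Proof of Lemma~\ref{lem:workload}}

\begin{proof}
One round takes $w$ to $W'$, where $W'_j=(w_j-1)^++Z_j$ and $Z_j$ is the new work sent to group $j$. We have $\E Z_j\le\rho_1$, and $Z_j$ is stochastically dominated by $\bar G\sim\Geom(p_-)$. For a small constant $\gamma$,
\[
\E e^{\gamma(Z_j-1)}\le e^{-\gamma}\Bigl(1+\gamma\rho_1+\tfrac{\gamma^2}2\E[\bar G^2e^{\gamma\bar G}]\Bigr)=:\beta<1.
\]
Thus $\E\Psi(W')\le\beta\Psi(w)+b$ with $b=Ke^\gamma$. Iterating gives the first bound.

For the second bound, we modify $\Psi$ so that it contracts at every $w\ne0$. Let $\kappa=(1-\lambda)/2$ and $\chi(w)=1-\kappa^{\|w\|_\infty}$. With probability $2\kappa$ nothing arrives, and then $\|w\|_\infty$ falls by one. Hence $\E\chi(W')\le\chi(w)-\kappa^{\|w\|_\infty}$ for $w\ne0$.

Choose $w_0$ with $(1-\beta)e^{\gamma w_0}\ge2b$, and put $b'=b\kappa^{-w_0}$ and $\Phi=\Psi+b'\chi$. If $\|w\|_\infty\ge w_0$, then $b\le(1-\beta)\Psi(w)/2$. Otherwise $b\le b'\kappa^{\|w\|_\infty}$. Since $\Psi\le\Phi\le(1+b')\Psi$, every $w\ne0$ satisfies
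\[
\E\Phi(W')\le\Phi(w)-\frac{1-\beta}2\Psi(w)\le\psi\Phi(w),\qquad\psi:=1-\frac{1-\beta}{2(1+b')}.
\]
By induction, $\E[\Phi(W_{t+u})\ind{\tau_0>u}]\le\psi^u\Phi(w)$. The second bound follows because $Q_t\le\sum_jW_{t,j}\le\Phi(W_t)/\gamma$.

Now let $w=0$. By the first bound and Markov's inequality, there is a constant integer $u_0$ with $\P(\|W_{t+v}\|_\infty\le u_0)\ge1/2$ for all $v\ge0$. Take $v=(u-u_0)^+$, and require no arrivals in the following $u-v$ rounds. This gives $\P(Q_{t+u}=0)\ge(1-\lambda)^{u_0}/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:floor}}

\begin{proof}
Consider a system that starts empty in round $h-m+1$. Its controller can simulate the given policy, using the fixed seed and inputs for the earlier jobs. It copies every assignment of a later job, and idles a group whenever the simulation uses that group for an earlier job. This is an admissible $m$-round policy, and its queue is contained in the simulated queue. The first claim follows. Averaging over the fixed values gives $V_m\le V_h$.

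For the last inequality, follow a routing policy of load at most $\bar\rho$ until the first round $\tau\ge h-m+1$ with $Q_\tau=0$, and act optimally afterwards. On $\{\tau\le h+1\}$ the conditional cost is $V_{h+1-\tau}\le V_m$. By Lemma~\ref{lem:workload}, the complementary event contributes at most $C\psi^m\E\Psi(W_{h-m+1})\le C\psi^m$.
\end{proof}

\section{Estimation Bounds}\label{app:estimation}

All estimators are defined on the infinite sequence of jobs in arrival order. Their laws therefore do not depend on when the jobs are served.

\subsection{Proof of Lemma~\ref{lem:prediction}}

\begin{proof}
Fix a server and drop its index. Let $\mathcal L(\theta)=\E\ell_\theta(X,Y)$. The excess risk $\mathcal L(\theta)-\mathcal L(\theta^*)$ is the mean Kullback--Leibler divergence between the true and fitted Bernoulli laws. Projection onto $I$ does not increase the error, so Pinsker's inequality gives
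\[
\E_X(q(X)-p(X))^2\le\tfrac12\bigl(\mathcal L(\widehat\theta)-\mathcal L(\theta^*)\bigr).
\]

Let $\mathcal L_n$ be the empirical risk. The excess risk of $\widehat\theta$ is at most
\[
\Xi=\sup_{\|\theta\|_2\le S}\bigl[(\mathcal L-\mathcal L_n)(\theta)-(\mathcal L-\mathcal L_n)(\theta^*)\bigr].
\]
The loss is $1$-Lipschitz in $x^\top\theta$, so symmetrization and contraction give $\E\Xi\le2S/\sqrt n$. Changing one observation changes $\Xi$ by at most $4S/n$. McDiarmid's inequality gives $\P(\Xi>2S/\sqrt n+2u)\le e^{-nu^2/(2S^2)}$.

For the rate $d/n$, take $n+1$ observations with losses $\ell_1,\dots,\ell_{n+1}$. Let $\widetilde\theta$ minimize their sum on the ball, and let $\theta^i$ be the estimator computed without observation $i$. Put $\Lambda=\sum_iX_iX_i^\top$ and $\Delta_i=\ell_i(\theta^i)-\ell_i(\widetilde\theta)$. The Hessian of the sum is at least $\mu'(S)\Lambda$ on the ball. The optimality of $\widetilde\theta$ and of $\theta^i$ therefore gives
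\[
\frac{\mu'(S)}2\|\theta^i-\widetilde\theta\|_\Lambda^2
\le\sum_j\bigl(\ell_j(\theta^i)-\ell_j(\widetilde\theta)\bigr)
\le\Delta_i
\le\|X_i\|_{\Lambda^+}\|\theta^i-\widetilde\theta\|_\Lambda,
\]
where $\Lambda^+$ is the pseudoinverse. Thus $\Delta_i\le2\|X_i\|_{\Lambda^+}^2/\mu'(S)$, and $\sum_i\Delta_i\le2d/\mu'(S)$. Since $\theta^i$ is independent of observation $i$,
\[
(n+1)\E\mathcal L(\widehat\theta)=\E\sum_i\ell_i(\theta^i)\le(n+1)\mathcal L(\theta^*)+\frac{2d}{\mu'(S)}.
\]
Summing the expectations over the servers, and taking a union bound for the tail, completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:distribution}}

We use the following maximal inequality \citep[Lemma~3.4.2]{vw}. Let $\mathcal F$ be a class of measurable functions with $|f|\le1$ and $Ff^2<\sigma^2$. Let $N_{[\,]}(u)$ be its bracketing number in $L^2(F)$, and let $\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(u)}\,du$. The empirical distribution $\hF$ of $N$ independent draws from $F$ satisfies, with an absolute constant $C$,
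\begin{equation}\label{eq:maximal}
\E\sup_{f\in\mathcal F}|(\hF-F)f|\le C\Bigl(\frac{\mathcal J}{\sqrt N}+\frac{\mathcal J^2}{\sigma^2N}\Bigr).
\end{equation}

\begin{proof}
Fix $m$, and condition on $q$ and on blocks $0,\dots,m-1$. This fixes $\hV_m$ and all the functions $f_{m,s}$. Block $m$ is still an i.i.d.\ sample from $F$, of size $n_m\ge n/(4(m+1)^2)$.

Suppose that $s$ and $s'$ differ only in their labels, by at most $v$ in each coordinate. Run the optimal policy for $s$ from both states, with common arrivals and a common uniform variable for each service attempt. There are at most $Km$ attempts, so some outcome differs with probability at most $Kmv$. The terminal queue lengths differ by at most $Km$. By symmetry, $|\hV_m(s)-\hV_m(s')|\le(Km)^2v$, and so $\|f_{m,s}-f_{m,s'}\|_\infty\le2(Km)^2v$.

For $j\ge1$ and $\sigma\le2$, let $\mathcal F_{j,\sigma}=\{f_{m,s}:|s|<j,\ Ff_{m,s}<\sigma^2\}$. By \eqref{eq:marginal}, its members satisfy $Ff^2<\sigma^2$. A state with $|s|<j$ is specified by the number of waiting jobs, the set of busy servers, and at most $Kj$ label coordinates. Rounding these coordinates to a grid gives
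\[
N_{[\,]}(u)\le j2^K\bigl(1+8K^2(m+1)^2/u\bigr)^{Kj}.
\]
Since $\log(1+y)\le\sqrt y$, we get $1+\log N_{[\,]}(u)\le Cj(m+1)u^{-1/2}$ for $u\le2$. Hence $\mathcal J\le C\sqrt{j(m+1)}\,\sigma^{3/4}$.

For each $s$ with $|s|<H$, round $|s|+1$ and $(Ff_{m,s}+n^{-1/2})^{1/2}$ up to powers of two, $j$ and $\sigma$. Then $f_{m,s}\in\mathcal F_{j,\sigma}$, with $1\le j\le2H$ and $n^{-1/4}\le\sigma\le2$. The denominator of $\eta_m$ in \eqref{eq:eta} is at least $cj^{3/4}\sigma^{1/2}$. Summing \eqref{eq:maximal} over these powers of two, and using $H\le n$, gives
\begin{align*}
\E\eta_m
&\le C\sum_{j,\sigma}\Bigl(\frac{\sigma^{1/4}}{j^{1/4}}\sqrt{\frac{m+1}{n_m}}+\frac{j^{1/4}}{\sigma}\,\frac{m+1}{n_m}\Bigr)\\
&\le C\Bigl(\sqrt{\frac{m+1}{n_m}}+(Hn)^{1/4}\,\frac{m+1}{n_m}\Bigr)
\le\frac{C(m+1)^3}{\sqrt n}.
\end{align*}

Changing one point of block $m$ changes $\eta_m$ by at most $n^{1/8}/n_m$. By the Efron--Stein inequality, its conditional variance is at most $n^{1/4}/n_m$. Thus $\E\eta_m^2\le C(m+1)^6n^{-3/4}$. Remove the conditioning and sum the two bounds over $m$, with weights $(m+1)^{-5}$ and $(m+1)^{-10}$ respectively.
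\end{proof}

\section{Known-Horizon Analysis}\label{app:upper}

Theorem~\ref{thm:upper} follows from three lemmas, which we prove after the theorem.

\begin{lemma}[Planning comparison]\label{lem:transfer}
Fix $q$ and $\hF_0,\dots,\hF_{H-1}$, and let $\delta=\eps+\eta+n^{-1/2}$. Let $1\le h\le H$. Let $\widehat\pi$ be an $h$-round policy whose action has expected slack at most $\delta/H$ after every history. Then, in the true system started empty,
\[
J_h(\widehat\pi)-V_h\le C\delta+H^{71}\delta^2.
\]
\end{lemma}

\begin{lemma}[Successful learning]\label{lem:good}
Let $\mathcal G$ be the event that the first $(K+1)n$ jobs depart by round $T_0$ and $\rho(\widehat\alpha)\le\rho_1$. Then $\P(\mathcal G^c)\le Ce^{-cT}$.
\end{lemma}

\begin{lemma}[Multilevel planner]\label{lem:planner}
Suppose that $m+1$ rounds remain and $|s|+m<H$. A randomized procedure finds an action of expected slack at most $1/(HT)$ in $(C\log H)^HT^4$ operations.
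\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Since $R_T\le T$ and $r_{d,T}\ge T^{-1/2}$, we may assume that $T$ exceeds any given constant. The event $\mathcal G^c$ contributes at most $CTe^{-cT}$ to the cost.

Condition on an observed history through round $T_0$ that lies in $\mathcal G$. This fixes $\delta$ and $\widehat\alpha$. At most $T_0$ jobs are present. Their remaining service times are independent geometric variables with parameters at least $p_-$, so $\E\Psi(W_{T_0+1})\le M\Gamma^{T_0}$. Since $T-H-T_0\ge T/2$, Lemma~\ref{lem:workload} and the choice of $c_0$ give
\begin{equation}\label{eq:drained}
\E\Psi(W_{T-H+1})\le M\beta^{T/2}\Gamma^{c_0T}+C\le C.
\end{equation}
If the Plan phase never starts, then either $Q_{T+1}=0$ or the workload is nonzero in all of rounds $T-H+1,\dots,T+1$. By Lemma~\ref{lem:workload}, this case contributes at most $C\psi^H\le C/T$.

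Otherwise the phase starts from an empty system with $h\le H$ rounds left and fresh inputs. We have $1/T\le\delta$, and $V_h\le V_T$ by Lemma~\ref{lem:floor}. Lemma~\ref{lem:transfer} bounds the conditional cost by $V_T+C\delta+H^{71}\delta^2$. Therefore
\[
R_T(\pi^{\mathrm{LRP}})\le C\,\E\delta+H^{71}\,\E\delta^2+C/T.
\]
Since $n\ge cT$ and $T^{-1/2}\le r_{d,T}\le T^{-1/4}$, Lemmas~\ref{lem:prediction} and~\ref{lem:distribution} give
\[
\E\delta\le Cr_{d,T},\qquad
\E\delta^2\le C(r_{d,T}^2+T^{-3/4})\le CT^{-1/4}r_{d,T}.
\]
The regret bound follows because $H^{71}T^{-1/4}\le C$.

The Plan phase starts empty, so $|s|+m<H$ at each of its decisions. By Lemma~\ref{lem:planner}, its total cost is at most $H(C\log H)^HT^4=\exp(O(\log T\log\log\log T))$.

If $K=1$, the first two phases are FCFS from round one, and \eqref{eq:drained} follows from Lemma~\ref{lem:workload} with $w=0$ for any $c_0$. The rest of the regret proof needs only $\psi^H\le1/T$ and $H=O(\log^2T)$ for large $T$. This proves the comment after the theorem.
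\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $\hel(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance. Its square is subadditive over product measures, and $\|P-P'\|_1\le2\hel(P,P')$. The Fisher information of $\Geom(x)$ is $1/(x^2(1-x))$, which is bounded on $I$. Integrating the derivative of the square-root density gives
\begin{equation}\label{eq:geom}
\hel(\Geom(x),\Geom(y))\le C|x-y|\qquad(x,y\in I).
\end{equation}
If $0\le f\le B$, the triangle inequality in $L^2$ gives $|\sqrt{P'f}-\sqrt{Pf}|\le\sqrt B\,\hel(P,P')$. Hence
\begin{equation}\label{eq:hellinger}
|P'f-Pf|\le2\hel(P,P')\sqrt{B\,Pf}+B\,\hel(P,P')^2.
\end{equation}

\begin{proof}
If $\delta>H^{-35}$, then $J_h(\widehat\pi)\le H\le H^{71}\delta^2$. We may therefore assume $\delta\le H^{-35}$. Put $\Delta=H^7\delta\le H^{-28}$.

The \emph{$q$-system} has the true arrivals and contexts, but departure probabilities $q$ in place of $p$. Write $\E^q$ and $J^q_h$ for expectation and cost in this system. Let $P$ and $P'$ be the laws of one input in the true system and in the $q$-system. By \eqref{eq:geom}, $\hel(P,P')\le C\eps\le C\delta$. Since $0\le Q_{h+1}\le h$, every policy satisfies $|J_h(\pi)-J_h^q(\pi)|\le CH^2\delta$.

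\medskip\noindent\emph{Step 1: A crude bound.}
Run any policy $\pi$ in the $q$-system. Let $s_t$ be the state at the start of round $t$, and let $s_t^-$ be the state after service. Let $\zeta_t\ge0$ be the expected slack in that round, and let $\zeta(\pi)=\sum_t\zeta_t$. Write $m=h-t$ and $v_t=\E^q\hV_m(s_{t+1})$, so that $v_0=\hV_h(\varnothing)$ and $v_h=J_h^q(\pi)$.

In this system service follows the labels, and new labels have law $F$. Thus
\begin{equation}\label{eq:onestep}
\begin{aligned}
v_{t-1}+\zeta_t&=\E^qU_m(s_t^-)=\E^q\bigl[\hV_m(s_t^-)+\lambda\hF_mf_{m,s_t^-}\bigr],\\
v_t&=\E^q\bigl[\hV_m(s_t^-)+\lambda Ff_{m,s_t^-}\bigr].
\end{aligned}
\end{equation}
Subtracting gives
\begin{equation}\label{eq:telescope}
v_t-v_{t-1}=\zeta_t+e_t,\qquad e_t:=\lambda\E^q\bigl[(F-\hF_m)f_{m,s_t^-}\bigr].
\end{equation}
We have $|s_t^-|<H$. By \eqref{eq:eta} and H\"older's inequality,
\begin{equation}\label{eq:et}
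|e_t|\le\delta(m+1)^5\bigl(1+\E^q|s_t^-|\bigr)^{3/4}\bigl(\E^qFf_{m,s_t^-}+\delta\bigr)^{1/4}.
\end{equation}
In particular $|e_t|\le2H^6\delta$. Summing \eqref{eq:telescope} shows that, for every policy and every $h\le H$,
\begin{equation}\label{eq:crude}
|J_h(\pi)-\hV_h(\varnothing)-\zeta(\pi)|\le C\Delta.
\end{equation}
Apply this at horizon $m$ to a true optimal policy and to a policy of zero slack. We obtain
\begin{equation}\label{eq:values}
|V_m-\hV_m(\varnothing)|\le C\Delta\qquad(0\le m\le H).
\end{equation}
Since $\zeta(\widehat\pi)\le\delta$, it follows that $J_h(\widehat\pi)\le V_h+C\Delta$.

Let $\pi^*$ be a true optimal $h$-round policy. From now on, $\pi$ is either $\widehat\pi$ or $\pi^*$. By Lemma~\ref{lem:floor},
\begin{equation}\label{eq:nearopt}
\max\{J_h(\pi),J_h^q(\pi)\}\le V_m+C(\psi^m+\Delta)\qquad(0\le m\le h).
\end{equation}
Taking $m=0$ shows that both costs are at most $C$. We now sharpen \eqref{eq:crude} for these two policies.

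\medskip\noindent\emph{Step 2: The error in the label distribution.}
Slacks are nonnegative, so \eqref{eq:telescope} gives $v_t\le v_h+2\Delta$. Combining \eqref{eq:onestep}, \eqref{eq:marginal}, \eqref{eq:values}, and \eqref{eq:nearopt},
\[
\lambda\E^qFf_{m,s_t^-}\le v_t-\hV_m(\varnothing)\le C(\psi^m+\Delta).
\]
At most $Km$ jobs depart after round $t$, so $\E^q|s_t^-|\le J_h^q(\pi)+Km\le C(m+1)$. Substituting both bounds in \eqref{eq:et} gives
\begin{equation}\label{eq:step2}
\sum_t|e_t|\le C\delta\sum_{m<H}(m+1)^6\bigl(\psi^{m/4}+\Delta^{1/4}\bigr)
\le C\delta\bigl(1+H^7\Delta^{1/4}\bigr)\le C\delta.
\end{equation}

\medskip\noindent\emph{Step 3: The error in the departure probabilities.}
Let $\nu=P'-P$, so that $\|\nu\|_1\le C\delta$. We have
\[
P'^{\otimes h}-P^{\otimes h}=\sum_{t=1}^hP'^{\otimes(t-1)}\otimes\nu\otimes P^{\otimes(h-t)}.
\]
Replacing $P'^{\otimes(t-1)}$ by $P^{\otimes(t-1)}$ changes the $t$-th term by at most $h\|\nu\|_1^2$ in norm. Let $g_t(\xi)$ be the expectation of $Q_{h+1}$ under $\pi$ when $\xi_t=\xi$ and all other inputs have law $P$. Integrating $Q_{h+1}$, averaged over the seed, gives
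\[
\Bigl|J_h^q(\pi)-J_h(\pi)-\sum_{t=1}^h\int g_t\,d\nu\Bigr|\le CH^3\delta^2.
\]

Lemma~\ref{lem:floor} gives $g_t\ge V_m$ everywhere. For an upper bound, note that $Q_t$ does not depend on $\xi_t$, and that
\[
Q_t-K(m+1)\le Q_{h+1}\le Q_t+m+1.
\]
Hence $g_t\le\E Q_t+m+1\le J_h(\pi)+(K+1)(m+1)\le C(m+1)$. Also $P(g_t-V_m)=J_h(\pi)-V_m\le C(\psi^m+\Delta)$ by \eqref{eq:nearopt}.

The measure $\nu$ has total mass zero, so we can apply \eqref{eq:hellinger} to $g_t-V_m$. This yields
\begin{equation}\label{eq:step3}
|J_h^q(\pi)-J_h(\pi)|\le C\delta\sum_{m<H}\sqrt{(m+1)(\psi^m+\Delta)}+CH^3\delta^2\le C\delta.
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
By \eqref{eq:telescope}, \eqref{eq:step2}, and \eqref{eq:step3}, both policies satisfy \eqref{eq:crude} with $C\delta$ in place of $C\Delta$. Therefore
\[
J_h(\widehat\pi)-J_h(\pi^*)\le\zeta(\widehat\pi)-\zeta(\pi^*)+C\delta\le C\delta.\qedhere
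\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}

\begin{proof}
Let $N=(K+1)n$. Under FCFS, the first $N$ jobs have departed by the arrival round of job $N$ plus the sum of their service times. This time is stochastically dominated by a sum of $N$ variables $\Geom(\lambda)$ and $N$ variables $\Geom(p_-)$, all independent. The sum has mean at most $T_0/2$. By a Chernoff bound, it exceeds $T_0$ with probability at most $Ce^{-cT}$.

By Lemma~\ref{lem:prediction} and Hoeffding's inequality, with probability at least $1-Ce^{-cT}$,
\[
\eps\le w_*\qquad\text{and}\qquad\sum_B|\widehat\nu_B-F(B)|\le w_*.
\]
Assume both. Let $\rho'(\alpha)$ be the load computed with $p(X)$ replaced by the center of the cube containing $q(X)$. Every routing rule satisfies $|\rho(\alpha)-\rho'(\alpha)|\le2w_*/p_-^2$. Replacing $\alpha$ by its conditional mean given the cube leaves $\rho'$ unchanged. For rules that depend only on the cube, $\rho'$ is within $w_*/p_-$ of the objective in \eqref{eq:lp}. Comparing $\widehat\alpha$ with the averaged form of the rule in Assumption~\ref{ass:model} gives
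\[
\rho(\widehat\alpha)\le\bar\rho+6w_*/p_-^2=\rho_1.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:planner}}

We use the inequality $\|\sum_iY_i\|_b^2\le(b-1)\sum_i\|Y_i\|_b^2$, valid for independent centered variables $Y_i\in L^b$ and $b\ge2$ \citep{rio}.

\begin{proof}
Let $\mathbf z$ be a list of labels. A \emph{state over $\mathbf z$} declares each listed job to be absent, waiting, or on a particular server. There are at most $(K+2)^{|\mathbf z|}$ such states, and a service stage leads from one of them to another. A state with fewer than $H$ jobs has at most $H^K$ actions. Put $b=\max\{2,\lceil K\log_2H\rceil\}$. Any random variables indexed by these actions satisfy
\begin{equation}\label{eq:max}
\bigl\|\max_a|Y_a|\bigr\|_b\le H^{K/b}\max_a\|Y_a\|_b\le2\max_a\|Y_a\|_b.
\end{equation}

For $|\mathbf z|+m<H$ and $l\ge0$, we define a random table $\mathsf E(m,\mathbf z,l)$ indexed by the states over $\mathbf z$. If $l=0$, it is zero. If $l\ge1$ and $m=0$, it is $U_0(s)=|s|+\lambda$.

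Otherwise, for $1\le i\le l+2$, generate a table $Y_i$ as follows. With probability $\lambda$ draw $z\sim\hF_m$ and append it to $\mathbf z$ to form $\mathbf z'$. With the remaining probability let $\mathbf z'=\mathbf z$, and read $s+z$ as $s$. Using two recursive calls, set
\[
Y_i(s)=\bigl(\mathcal B\,\mathsf E(m-1,\mathbf z',i)\bigr)(s+z)-\bigl(\mathcal B\,\mathsf E(m-1,\mathbf z',i-1)\bigr)(s+z)
\]
for all $s$ at once. Let $\mathsf E(m,\mathbf z,l)$ be the sum over $i$ of the average of $N_i=72b\cdot8^{l+2-i}$ copies of $Y_i$. All copies are generated independently.

\medskip\noindent\emph{Accuracy.}
We prove by induction on $m$ that every entry satisfies
\begin{equation}\label{eq:accuracy}
\|\mathsf E(m,\mathbf z,l)(s)-U_m(s)\|_b\le H2^{-l}.
\end{equation}
For $l=0$ this holds because $0\le U_m(s)\le|s|+m+1\le H$. For $m=0$ and $l\ge1$ the table is exact. In the remaining case, the induction hypothesis and \eqref{eq:max} give, conditionally on $z$,
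\[
\bigl\|\bigl(\mathcal B\,\mathsf E(m-1,\mathbf z',i)\bigr)(s+z)-\hV_m(s+z)\bigr\|_b\le2H2^{-i}.
\]
The means of the $Y_i$ telescope, and $U_m(s)$ is the mean of $\hV_m(s+z)$. The bias is therefore at most $2H2^{-l-2}=H2^{-l}/2$. Also $\|Y_i(s)-\E Y_i(s)\|_b\le12H2^{-i}$. The squared $L^b$ norm of the centered estimate is thus at most
\[
b\sum_{i=1}^{l+2}\frac{144H^24^{-i}}{N_i}\le2H^24^{-l-2}\sum_{g\ge0}2^{-g}=\bigl(H2^{-l}/2\bigr)^2.
\]
This proves \eqref{eq:accuracy}.

\medskip\noindent\emph{Cost.}
Computing $\mathsf E(m,\mathbf z,l)$ takes at most $(10^5b)^m16^l$ calls. This follows by induction from
\[
1+\sum_{i=1}^{l+2}2N_i(10^5b)^{m-1}16^i\le1+73728\,b\,(10^5b)^{m-1}16^l.
\]
Creating and processing the table of one call takes at most $C^H$ operations.

Finally, let $\mathbf z$ list the jobs of the current state $s$, and take $l=\lceil\log_2(4H^2T)\rceil$. Choose the action minimizing $\mathcal T_a\mathsf E(m,\mathbf z,l)(s)$. Its slack is at most twice the largest error in an action value. By \eqref{eq:max} and \eqref{eq:accuracy}, the expected slack is at most $4H2^{-l}\le1/(HT)$. The cost is at most $C^H(10^5b)^H16^l\le(C\log H)^HT^4$.
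\end{proof}

\section{Lower Bound}\label{app:lower}

\subsection{The hard family}

Fix $z_0$ satisfying \eqref{eq:nondeg}, and fix $u,v\in(0,1)$ with $u^2+v^2=1$ and $|z_0|<uS$. For a small constant $c_1\in(0,1)$, set
\[
D=\min\{d-1,\lfloor\sqrt T\rfloor\},\qquad a_T=c_1\sqrt{D/T}.
\]
Then $c_1r_{d,T}/\sqrt2\le a_T\le c_1$ and $Da_T^2\le c_1^2$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The distribution $\mathcal D$ gives mass $1/2$ to the \emph{baseline} context $u\mathbf e_1$. It gives mass $1/(2D)$ to each \emph{candidate} context $u\mathbf e_1+v\mathbf e_{j+1}$, for $1\le j\le D$. For $\omega\in\{-1,1\}^D$, let
\[
\theta_1^*=\frac{z_0}u\mathbf e_1+\frac{a_T}v\sum_{j=1}^D\omega_j\mathbf e_{j+1},\qquad
\theta_k^*=\frac{z_0}u\mathbf e_1\quad(k\ge2).
\]
Candidate $j$ has departure probability $\mu(z_0+\omega_ja_T)$ on server $1$. Every other job--server pair has probability $\mu(z_0)$.

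Put $\underline p=\mu(z_0-a_T)$ and $\bar p=\mu(z_0+a_T)$, so that $\bar p-\underline p\le a_T/2$. We have $\|\theta_k^*\|_2^2\le z_0^2/u^2+c_1^2/v^2$, and routing uniformly among the groups has load at most $\lambda/(M\underline p)$. By \eqref{eq:nondeg}, every instance satisfies Assumption~\ref{ass:model} when $c_1$ is small. Write $R_\omega$ for the regret of a given policy on instance $\omega$.

\subsection{Reaching the final decision}

We define an event $\mathcal H$ in terms of the state after service in round $T-1$. If $K\ge2$, it says that the system is empty. If $K=1$, it says that the server is free and the only job present is a baseline job.

\begin{lemma}\label{lem:reach}
There is a constant $c_2>0$ such that, for all sufficiently small $c_1$, every policy with $R_\omega\le c_2/3$ satisfies $\P_\omega(\mathcal H)\ge c_2$.
\end{lemma}

\begin{proof}
Generate the service outcomes from independent uniform variables $y_{t,i}\in[0,1]$, for $i\le M$. In round $t$, the $i$-th busy server completes its job if $y_{t,i}$ is at most that job's departure probability. Let $m=\min\{m_0,T\}$ for a constant $m_0\ge4$. Define a reference queue by $N_{T-m+1}=0$ and
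\[
N_{t+1}=N_t-\sum_{i\le\min\{N_t,M\}}\ind{y_{t,i}\le\bar p}+A_t.
\]
The right side is nondecreasing in $N_t$, and at most $\min\{Q_t,M\}$ real servers are busy. By induction, $Q_t\ge N_t$ for every policy and all $t\ge T-m+1$. In particular, this holds for a routing policy of load at most $\bar\rho$ started empty in round $T-m+1$. Lemma~\ref{lem:workload} then gives $\P(N_t=0)\ge c$, with $c$ independent of $m_0$ and $c_1$.

Next consider the $m$-round policy that always keeps $\min\{Q_t,M\}$ servers busy. Its queue length equals $N_t$ unless some $y_{t,i}$ lies in $(\underline p,\bar p]$. Hence $V_m\le\E N_{T+1}+Mm_0^2a_T$. Also $V_T\le V_m+C\psi^{m_0}$, by Lemma~\ref{lem:floor} if $m=m_0$ and trivially if $m=T$. For the given policy, $Q_{T+1}-N_{T+1}$ is a nonnegative integer, so
\begin{equation}\label{eq:equal}
\P_\omega(Q_{T+1}\ne N_{T+1})\le R_\omega+V_T-\E N_{T+1}\le R_\omega+C\psi^{m_0}+Mm_0^2c_1.
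\end{equation}
We now give an event $\mathcal E$ on which $Q_{T+1}=N_{T+1}$ implies $\mathcal H$.

If $K\ge2$, let $\mathcal E$ require $N_{T-1}=0$ and $y_{T,i}>p_+$ for all $i$. No job departs in round $T$, and $N_{T+1}=A_{T-1}+A_T$. Equality of the terminal lengths means that the real system was empty after service in round $T-1$.

If $K=1$, let $\mathcal E$ require $N_{T-3}=0$, baseline arrivals in rounds $T-3$ and $T-2$, and
\[
y_{T-2,1}>p_+,\qquad y_{T-1,1}\le p_-,\qquad y_{T,1}>p_+.
\]
Then $N_{T+1}=1+A_{T-1}+A_T$. Among the last three rounds, a real departure is possible only in round $T-1$. If $\iota$ is its indicator, then $Q_{T+1}=Q_{T-2}+1-\iota+A_{T-1}+A_T$. Since $Q_{T-2}\ge1$, equality forces $Q_{T-2}=1$ and $\iota=1$. So only the two baseline jobs were present in round $T-1$, and one of them departed. This is $\mathcal H$.

In both cases, independence gives $\P(\mathcal E)\ge2c_2$ for a constant $c_2$ that does not depend on $m_0$ or $c_1$. Choose $m_0$, and then $c_1$, so that each of the last two terms in \eqref{eq:equal} is at most $c_2/3$. Then $\P_\omega(\mathcal H)\ge2c_2-c_2=c_2$.
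\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
If $R_\omega>c_2/3$ for some $\omega$, we are done, because $r_{d,T}\le1$. Otherwise Lemma~\ref{lem:reach} gives $\P_\omega(\mathcal H)\ge c_2$ for all $\omega$. We finish with the hypercube argument of \citet{assouad}.

Suppose that $\mathcal H$ occurs and candidate $j$ arrives in round $T-1$. If $\omega_j=1$, the best final action puts that job on server $1$. If $\omega_j=-1$, doing so is worse than using server $2$ (when $K\ge2$) or serving the baseline job (when $K=1$). Either mistake costs at least $\mu'(S)a_T$.

Let $\varphi_j$ be the probability that the policy would put candidate $j$ on server $1$, given the history before that arrival. Correcting only the final action gives an admissible comparison policy, so
\begin{equation}\label{eq:assouad}
R_\omega\ge\frac{\lambda\mu'(S)a_T}{2D}\sum_{j=1}^D\E_\omega\Bigl[\mathbf 1_{\mathcal H}\,\bigl|\varphi_j-\ind{\omega_j=1}\bigr|\Bigr].
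\end{equation}

Let $\omega$ and $\omega'$ differ only in coordinate $j$, with $\omega_j=1$. By \eqref{eq:geom}, the squared Hellinger distance between their laws of one input is at most $Ca_T^2/D$. The history is a function of the seed and at most $T$ inputs. Its two laws are therefore within total variation distance $Ca_T\sqrt{T/D}=Cc_1$, which is at most $c_2/2$ for small $c_1$. It follows that
\[
\E_\omega[\mathbf 1_{\mathcal H}(1-\varphi_j)]+\E_{\omega'}[\mathbf 1_{\mathcal H}\varphi_j]\ge\P_\omega(\mathcal H)-c_2/2\ge c_2/2.
\]
Thus each summand in \eqref{eq:assouad} has average at least $c_2/4$ over uniform $\omega$. Some $\omega$ then satisfies $R_\omega\ge\lambda\mu'(S)c_2a_T/8\ge c\,r_{d,T}$.
\end{proof}

\end{document}
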